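# A Short Convergence Proof for the Preconditioned Douglas–Rachford Method for Convex-Concave Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredies and Sun proved that their preconditioned Douglas–Rachford method converges weakly in Hilbert space, for every step size, if a saddle point exists and the two preconditioning operators are bounded, self-adjoint and not smaller than the identity. We give a short proof under the same assumptions. The earlier proofs known to us have to overcome a degenerate metric. We avoid it by shifting one of the two sequences of iterates by one index. The resulting iteration map is non-expansive on the whole space in an equivalent Hilbert norm, and the inequality that shows this also gives asymptotic regularity. Opial's classical theorem, whose proof is included, then yields weak convergence of all variables at once. The argument also applies to any two maximal monotone operators whose sum has a zero.

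**Key words.** Douglas–Rachford splitting, saddle-point problems, preconditioning, non-expansive mappings, weak convergence.

**AMS subject classifications.** 65K10, 47H05, 47H09, 90C25.

## 1. Introduction

The Douglas–Rachford method solves an inclusion $0\in Az+Bz$ with maximal monotone $A$ and $B$ by evaluating their resolvents in turn [9, 11]. An important source of such inclusions is the saddle-point problem

$$\min_{x\in X}\max_{y\in Y}\ \langle Kx,y\rangle+F(x)-G(y). \tag{1.1}$$

Throughout, $K:X\to Y$ is a bounded linear operator between real Hilbert spaces, and $F$ and $G$ are proper, convex, lower semi-continuous functionals on $X$ and $Y$. A solution is a saddle point, that is, a pair $z=(x,y)$ such that $x$ minimizes $F+\langle K\,\cdot\,,y\rangle$ and $y$ minimizes $G-\langle Kx,\cdot\,\rangle$. By the definition of the subdifferential, this means $0\in Az+Bz$ in $\mathcal H=X\times Y$, where

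$$A(x,y)=\partial F(x)\times\partial G(y),\qquad B(x,y)=(K^*y,-Kx). \tag{1.2}$$

This is the monotone + skew splitting of [8].

Evaluating the resolvent of $B$ requires solving a linear system. Bredies and Sun [6] replaced this solve by a preconditioned step, governed by a bounded self-adjoint operator $N=\operatorname{diag}(N_1,N_2)\ge I$. Their main result [6, Theorem 2.3] states that the iterates $z^k$ and the auxiliary variables $v^k$ converge weakly whenever (1.1) has a solution. The difficulty is that the natural energy of the pair $(z^k,v^k)$, namely

$$\langle (N-I)z,z\rangle+\|v\|^2, \tag{1.3}$$

defines in general only a semi-norm. Opial's theorem on non-expansive maps [14] is therefore not directly applicable.

There are several ways to deal with this. The proof in [6] uses operator square roots to bound the norm after one step by the semi-norm before it. It then establishes a special demiclosedness lemma and adapts Opial's argument. For a variant with the two resolvents interchanged, [7, Section 2] uses a square root and an additional dual variable to reduce to the unpreconditioned method, which is analyzed separately.

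The shortest earlier route known to us is the degenerate proximal point theory of Bredies, Chenchene, Lorenz and Naldi [5, Theorem 2.9 and Corollary 2.10]. To apply it, one checks that a block operator is maximal monotone and that its sum with the block preconditioner has a Lipschitz inverse. Its proof uses a factorization of the preconditioner, weak-strong closedness of maximal monotone graphs, and Opial's argument in a semi-norm. A reduction to a smaller Hilbert space is developed in [5, Section 2.2], and further in [1, 4], for preconditioners with closed range. There, convergence of the original variables has to be recovered afterwards.

The contribution of this note is a proof that needs none of these devices. We consider $(z^{k+1},v^k)$ in place of $(z^k,v^k)$ and show that the map which advances these pairs is non-expansive in the norm whose square is

$$\langle Nz,z\rangle+\|z-v\|^2. \tag{1.4}$$

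This norm is equivalent to the product norm, whatever the kernel or the range of $N-I$. The only estimate we need is Lemma 2.2, whose proof consists of one line for the monotonicity of $A$ and one line for that of $B$.

The variables and the norm have precedents. For $N=I$, Svaiter [15, 16] proved Fejér monotonicity in the norm (1.4), and our bound on successive differences extends one in [16]. He identifies weak cluster points in [16] by a closedness theorem for two monotone operators due to Bauschke [2]. Bauschke and Moursi [3] work with the same pairs, which lie on the graph of one of the operators, and compare two such pairs. Furthermore, in the coordinates $(z,z-v)$ our map has the form of the TriPD algorithm of Latafat, Freris and Patrinos [10]. They prove Fejér monotonicity in the corresponding norm, in finite dimensions and under a condition that here means that $N-I$ is positive definite. What we add is an estimate for *any two points of the whole space*, which gives both non-expansiveness and asymptotic regularity when merely $N\ge I$. This makes the classical theorem applicable as it stands.

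Section 2 states and proves the theorem of Bredies and Sun. Section 3 records what the same proof gives for general maximal monotone operators, and Section 4 concludes.

## 2. The preconditioned Douglas–Rachford method as a non-expansive fixed-point iteration

### 2.1. The iteration and the convergence theorem

A multivalued operator $A$ is *monotone* if $\langle a_1-a_2,z_1-z_2\rangle\ge0$ for all $a_i\in Az_i$. A map is *non-expansive* if it is $1$-Lipschitz. For a bounded self-adjoint operator $P\ge0$ we write $\|z\|_P^2=\langle Pz,z\rangle$. We use three textbook facts about real Hilbert spaces.

- The subdifferential of a proper, convex, lower semi-continuous functional $F$ is monotone, and $(I+\sigma\partial F)^{-1}$ is single-valued and everywhere defined for $\sigma>0$ [13].
- A bounded linear operator $L$ with $\langle Lz,z\rangle\ge\|z\|^2$ for all $z$ is boundedly invertible (Lax–Milgram).
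- Every bounded sequence has a weakly convergent subsequence.

Let $\sigma>0$ and assume that

$$N_1:X\to X,\quad N_2:Y\to Y\quad\text{are bounded, linear and self-adjoint, with } N_1\ge I,\ N_2\ge I. \tag{2.1}$$

The iteration [6, (2.11)] is

$$\begin{cases}
x^{k+1}=N_1^{-1}[(N_1-I)x^k+\bar x^k-\sigma K^*y^{k+1}],\\
y^{k+1}=N_2^{-1}[(N_2-I)y^k+\bar y^k+\sigma Kx^{k+1}],\\
\bar x^{k+1}=\bar x^k+(I+\sigma\partial F)^{-1}[2x^{k+1}-\bar x^k]-x^{k+1},\\
\bar y^{k+1}=\bar y^k+(I+\sigma\partial G)^{-1}[2y^{k+1}-\bar y^k]-y^{k+1}.
\end{cases} \tag{2.2}$$

**Theorem 2.1** (Bredies and Sun [6, Theorem 2.3]). *Suppose that* (1.1) *has a solution, $\sigma>0$, and* (2.1) *holds. For every starting point, the sequence* (2.2) *is well defined and converges weakly to a fixed point $(x^*,y^*,\bar x^*,\bar y^*)$ of* (2.2), *and $(x^*,y^*)$ solves* (1.1).

*For $N_2=I$, the iteration coincides with the method* (PDR) *of* [6], *in which the first two lines of* (2.2) *are replaced by*

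$$x^{k+1}=x^k+M^{-1}(b^k-Tx^k),\qquad y^{k+1}=\bar y^k+\sigma Kx^{k+1}, \tag{2.3}$$

*with $b^k=\bar x^k-\sigma K^*\bar y^k$, $T=I+\sigma^2K^*K$ and $M=N_1+\sigma^2K^*K$.*

### 2.2. Shifted iterates and the proof of convergence

Put $z^k=(x^k,y^k)$, $v^k=(\bar x^k,\bar y^k)$, $N=\operatorname{diag}(N_1,N_2)$, $P=N-I\ge0$ and $J_{\sigma A}=(I+\sigma A)^{-1}$. The operator $A$ in (1.2) is monotone. Since $\langle Bz,z\rangle=0$, the operator $B$ is also monotone, and $N+\sigma B$ is invertible by Lax–Milgram. Thus (2.2) is well defined and reads

$$z^{k+1}=(N+\sigma B)^{-1}(Pz^k+v^k),\qquad v^{k+1}=v^k+J_{\sigma A}(2z^{k+1}-v^k)-z^{k+1}. \tag{2.4}$$

The shifted pairs $w^k=(z^{k+1},v^k)$ therefore satisfy $w^{k+1}=\mathcal Sw^k$, where $\mathcal S(z,v)=(z',v')$ is defined on all of $\mathcal H\times\mathcal H$ by

$$v'=v+J_{\sigma A}(2z-v)-z,\qquad z'=(N+\sigma B)^{-1}(Pz+v').$$

Removing the two inverses gives the equivalent description

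$$z-v'\in\sigma A(z+v'-v),\qquad P(z-z')+v'-z'\in\sigma Bz'. \tag{2.5}$$

The second relation is an equation here. We write it as an inclusion for use in Section 3.

We equip $\mathcal H\times\mathcal H$ with the Hilbert norm (1.4), that is,

$$\|(z,v)\|_*^2=\|z\|_P^2+\|z\|^2+\|z-v\|^2 .$$

It is equivalent to the product norm, because $P\ge0$ is bounded and the bounded linear map $(z,v)\mapsto(z,z-v)$ is its own inverse. In particular, the two norms have the same weakly convergent sequences.

The proof uses two lemmas. The first is the key estimate.

**Lemma 2.2.** *For $w_1,w_2\in\mathcal H\times\mathcal H$, let $(z,v)=w_1-w_2$ and $(z',v')=\mathcal Sw_1-\mathcal Sw_2$. Then*

$$\|(z',v')\|_*^2+\|z'-z\|_P^2\ \le\ \|z\|_P^2+\|v'\|^2\ \le\ \|(z,v)\|_*^2-\|v'-v\|^2 . \tag{2.6}$$

*In particular, $\mathcal S$ is non-expansive with respect to $\|\cdot\|_*$.*

*Proof.* Write (2.5) for $w_1$ and for $w_2$. The monotonicity of $B$ and of $A$ gives, respectively,

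$$\begin{aligned}
0&\le2\langle P(z-z')+v'-z',\,z'\rangle=\|z\|_P^2-\|z'\|_P^2-\|z'-z\|_P^2+\|v'\|^2-\|z'\|^2-\|z'-v'\|^2,\\
0&\le2\langle z-v',\,z+v'-v\rangle=\|z\|^2+\|z-v\|^2-\|v'\|^2-\|v'-v\|^2 .
\end{aligned}$$

These are the two inequalities in (2.6). ∎

The second lemma is Opial's theorem [14] in its ordinary form. We include the standard proof for completeness.

**Lemma 2.3.** *Let $S$ be a non-expansive self-map of a real Hilbert space that has a fixed point. If $w^{k+1}=Sw^k$ and $\|w^{k+1}-w^k\|\to0$, then $\{w^k\}$ converges weakly to a fixed point of $S$.*

*Proof.* For each fixed point $p$, the distances $\|w^k-p\|$ decrease to a limit $d(p)$. Hence $\{w^k\}$ is bounded. Let $w^{k_i}\rightharpoonup w$. Expanding the squares shows that, for every $p$,

$$\|w^{k_i}-p\|^2-\|w^{k_i}-w\|^2\to\|w-p\|^2. \tag{2.7}$$

For $p=Sw$ this limit is at most $0$, because $\|w^k-Sw\|\le\|w^k-w^{k+1}\|+\|w^k-w\|$. So every weak cluster point $w$ is a fixed point. If $p$ is a second weak cluster point, (2.7) gives $d(p)^2-d(w)^2=\|w-p\|^2$. Exchanging $w$ and $p$ and adding yields $w=p$. A bounded sequence with only one weak cluster point converges weakly to it. ∎

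*Proof of Theorem 2.1.* The iteration (2.4) and the map $\mathcal S$ have the same fixed-point equations. By (2.5), these are

$$z-v\in\sigma Az,\qquad v-z\in\sigma Bz. \tag{2.8}$$

For a given $z$, such a $v$ exists exactly when $0\in Az+Bz$. Hence there is a fixed point $\hat w$, and the $z$-component of every fixed point solves (1.1).

Lemma 2.2, applied to $w^k$ and $\hat w$, gives

$$\|z^{k+2}-z^{k+1}\|_P^2+\|v^{k+1}-v^k\|^2\le\|w^k-\hat w\|_*^2-\|w^{k+1}-\hat w\|_*^2 .$$

The right-hand side telescopes, so both terms on the left tend to $0$. The first inequality of (2.6), applied to $w^k$ and $w^{k-1}$, now gives

$$\|w^{k+1}-w^k\|_*^2\le\|z^{k+1}-z^k\|_P^2+\|v^{k+1}-v^k\|^2\to0 .$$

By Lemma 2.3 in the norm $\|\cdot\|_*$, the pairs $w^k=(z^{k+1},v^k)$ converge weakly to a fixed point $(z^*,v^*)$. Thus $z^k\rightharpoonup z^*$ and $v^k\rightharpoonup v^*$, which is the convergence statement.

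If $N_2=I$, the second line of (2.2) is $y^{k+1}=\bar y^k+\sigma Kx^{k+1}$. Given this, the first line is equivalent to $Mx^{k+1}=(M-T)x^k+b^k$. Since $M\ge I$ is invertible, the two lines are equivalent to (2.3). ∎

**Remark 2.4.** The middle term of (2.6) is the degenerate energy (1.3), evaluated at $(z,v')$. Along the iteration, the two energies therefore interlace. The degenerate one is seen after each proximal step, and the non-degenerate one after each linear step.

## 3. General maximal monotone operators

The estimates above use neither the linearity of $B$ nor the block structure of $N$. This gives the following extension, which can also be obtained from the theory in [5].

**Theorem 3.1.** *Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $\mathcal H$ such that $A+B$ has a zero. Let $\sigma>0$, let $N\ge I$ be bounded, linear and self-adjoint, and put $P=N-I$. For every starting point, the iteration* (2.4) *is well defined and converges weakly to a pair $(z^*,v^*)$ satisfying* (2.8). *In particular, $0\in Az^*+Bz^*$.*

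*Proof.* By Minty's theorem [12], $(I+C)^{-1}$ is single-valued and everywhere defined for every maximal monotone operator $C$ on a Hilbert space. This applies to $\sigma A$. It also applies to $\sigma N^{-1}B$, which is maximal monotone for the equivalent inner product $\langle N\cdot,\cdot\rangle$. Hence $(N+\sigma B)^{-1}=(I+\sigma N^{-1}B)^{-1}N^{-1}$ is single-valued and everywhere defined, and so are (2.4) and $\mathcal S$. Lemma 2.2 and the convergence part of the proof of Theorem 2.1 use only (2.5), monotonicity and the existence of a zero, so they apply without change. ∎

**Remark 3.2.** For $N=I$, Theorem 3.1 gives the weak convergence of $z^{k+1}=(I+\sigma B)^{-1}v^k$ in the classical Douglas–Rachford method with exact resolvents, a result due to Svaiter [15]. The pairs $(z^{k+1},v^k-z^{k+1})$ then lie on the graph of $\sigma B$, which need not be weakly closed. Lemma 2.2 also holds off this graph, so it applies to a weak cluster point before anything is known about that point. This is why no closedness theorem for monotone operators is needed.

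## 4. Conclusions

The degenerate metric in the analysis of the preconditioned Douglas–Rachford method can be avoided by regrouping the iterates. For bounded self-adjoint $N\ge I$, the pairs $(z^{k+1},v^k)$ are generated by a map that is non-expansive in an equivalent Hilbert norm. When a solution exists, the full convergence theorem of Bredies and Sun follows from the two inequalities in (2.6) and Opial's classical argument.

## References

Result numbers refer to the report version of [6] and to the arXiv versions of [5] and [7].

[1] J. H. Alcantara, *Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions*, arXiv:2611.20523, 2026.

[2] H. H. Bauschke, *A note on the paper by Eckstein and Svaiter on "General projective splitting methods for sums of maximal monotone operators"*, SIAM J. Control Optim., 48 (2009), pp. 2513–2515.

[3] H. H. Bauschke and W. M. Moursi, *On the Douglas–Rachford algorithm*, Math. Program., 164 (2017), pp. 263–284; arXiv:1604.04603.

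[4] H. H. Bauschke, W. M. Moursi, S. Singh, and X. Wang, *On the Bredies–Chenchene–Lorenz–Naldi algorithm: linear relations and strong convergence*, arXiv:2307.09747.

[5] K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi, *Degenerate preconditioned proximal point algorithms*, SIAM J. Optim., 32 (2022), pp. 2376–2401; arXiv:2109.11481.

[6] K. Bredies and H. Sun, *Preconditioned Douglas–Rachford splitting methods for convex-concave saddle-point problems*, SFB-Report 2014-002, Graz, 2014; SIAM J. Numer. Anal., 53 (2015), pp. 421–444.

[7] K. Bredies and H. Sun, *Accelerated Douglas–Rachford methods for the solution of convex-concave saddle-point problems*, arXiv:1604.06282, 2016.

[8] L. M. Briceño-Arias and P. L. Combettes, *A monotone+skew splitting model for composite monotone inclusions in duality*, SIAM J. Optim., 21 (2011), pp. 1230–1250.

[9] J. Douglas and H. H. Rachford, *On the numerical solution of heat conduction problems in two and three space variables*, Trans. Amer. Math. Soc., 82 (1956), pp. 421–439.

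[10] P. Latafat, N. M. Freris, and P. Patrinos, *A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization*, IEEE Trans. Automat. Control, 64 (2019), pp. 4050–4065; arXiv:1706.02882.

[11] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[12] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[13] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

[14] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., 73 (1967), pp. 591–597.

[15] B. F. Svaiter, *On weak convergence of the Douglas–Rachford method*, SIAM J. Control Optim., 49 (2011), pp. 280–287.

[16] B. F. Svaiter, *A simplified proof of weak convergence in Douglas–Rachford method to a solution of the underlying inclusion problem*, arXiv:1809.00967, 2018.
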